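# Middle-Product LWE based Encrypted Controller and Leveled Homomorphic Encryption with Polylogarithmic Overhead on Wide Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Ring Learning With Errors (Ring-LWE) based controller of Jang et al. reads one coefficient of each decrypted polynomial and lets the others overflow. This paper asks whether the ring is then needed, and shows that it is not. We construct an external product that truncates polynomials instead of reducing them modulo $X^N+1$, takes quasi-linear time, and can be iterated without limit. It runs any stabilizing linear controller with an integer state matrix. The scheme is chosen-plaintext secure under Middle-Product LWE, and hence, with polynomially larger errors, whenever Polynomial-LWE is hard in any one of exponentially many rings. Under an additional circular-security assumption, a packed version needs only logarithmically many products per time step. Finally, ring multiplication and automorphisms are recovered on truncated ciphertexts in quasi-linear time. This yields secret-key leveled fully homomorphic encryption with polylogarithmic overhead on wide circuits from Middle-Product LWE with quasi-polynomial moduli, with no circular assumption.

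## I. Introduction

Encrypted control [1] lets an untrusted computer run a feedback law on signals and gains that it cannot read. For a dynamic controller the difficulty lies in the state, which is multiplied by an encrypted matrix at every sampling instant and collects a new error each time. Kim, Shim, and Han [2] showed, for a scheme based on Learning With Errors (LWE) [3], that a stable closed loop absorbs these errors, so that bootstrapping [4] is unnecessary. Each of their multiplications takes time quadratic in the dimension $N$ of the cryptosystem.

Jang et al. [5] made this cost quasi-linear by using Ring-LWE [6] and the external product of [7]. They also packed the state into one ciphertext by means of ring automorphisms, and Song et al. [8] reduced the number of products further. In exchange, security now rests on the single ring $\mathbb Z[X]/\langle X^N+1\rangle$. Little is known about how the hardness of different rings compares. Cyclotomic ideal lattices admit better quantum algorithms than are known for general lattices [9], although these do not break Ring-LWE.

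The analysis in [5] has an unusual feature. Only a few coefficients of a message are effective, and the rest may overflow without harm. Reduction modulo $X^N+1$ thus maintains many coefficients that are never read. It is natural to ask whether the same speed is possible with no ring at all.

The appropriate setting is Middle-Product LWE (MP-LWE) [10]. It refers to no ring, and is at least as hard as Polynomial-LWE in each of exponentially many rings. It has been used for public-key encryption [10], [11] and identity-based encryption [12]. Homomorphic computation meets three obstacles. Multiplication by a polynomial lengthens a ciphertext while shortening its readable part, the ring automorphisms are missing, and truncation does not commute with multiplication. One can fall back on LWE based schemes, but this gives up the speed. As far as we are aware, *no quasi-linear external product, and no fully homomorphic scheme with polylogarithmic overhead, has been obtained from MP-LWE.* Such overhead is known from Ring-LWE over cyclotomic rings [13], [14].

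In this paper, we obtain both. The coefficients spoiled by truncation are treated as non-effective, in the sense of [5]. This gives an external product whose output has the same length as its input, and a controller with unlimited recursion that is secure under MP-LWE alone. Replacing automorphisms by the substitution $X\mapsto X^2$ gives a packed controller with logarithmically many products for every state matrix. Like the packed controllers of [5] and [8], it needs a circular-security assumption.

Our main result, Theorem 3, goes beyond control. One external product can perform a perfect shuffle of the coefficients, and logarithmically many shuffles rebuild the wrap-around that truncation destroys. Ring multiplication, automorphisms, and modulus switching then take quasi-linear time. As a consequence, the polylogarithmic overhead of Gentry, Halevi, and Smart [14] for leveled evaluation of wide circuits holds under MP-LWE with quasi-polynomial moduli.

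Several ingredients are borrowed. Digit decomposition and modulus switching follow [7], [13], and key-dependent messages are handled by the mask shift of [15]. The closed-loop argument is that of [2], [5]. The perfect shuffle is classical [16], and matrix-vector products by one polynomial product appear in [8], [17]. The closest precursor of our external product is [18], which accelerates LWE key switching by ignoring all but one coefficient, but relies on Ring-LWE.

Section II presents the cryptosystem and the problem. Sections III and IV give the controllers without and with packing. Section V recovers the ring arithmetic, and Section VI concludes.

*Notation:* We identify $\mathbb Z_q$ with the integers in $[-q/2,q/2)$, and $\lceil\cdot\rfloor$ denotes rounding. Unless stated otherwise, polynomials are Laurent polynomials $h=\sum_jh_jX^j$ over $\mathbb Z_q$, multiplied without any reduction in $X$. The set $P_w$ consists of those with exponents in $[0,w)$. The symbol $\|\cdot\|$ denotes the largest absolute coefficient of a polynomial, or the (induced) infinity norm. For a matrix $K$, let $|K|:=\sum_{i,j}|K_{ij}|$. Indices start at zero, and $\otimes$ is the Kronecker product.

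## II. Preliminaries and Problem Formulation

### A. Middle-Product LWE

For $w\in\mathbb N$, called the *window*, define the truncations
$$\pi_w(h):=\sum_{0\le j<w}h_jX^j,\qquad \omega_w(h):=\sum_{|j|<w}h_jX^j .$$
The difference of two exponents in $[0,w)$ lies in $(-w,w)$, so
$$\pi_w(c\,h)=\pi_w(c\,\omega_w(h))\quad\text{for all }c\in P_w. \tag{1}$$

A *key of window $w$* is a uniformly random polynomial $\mathrm{sk}$ with exponents in $(-3w,w)$. Fix an error distribution $\psi$ on integer polynomials $e$ with exponents in $(-w,w)$ and $\|e\|\le\sigma$, where $\sigma\ge1$.

**Definition 1.** The assumption $\mathrm{MP}(w,q)$ states that polynomially many samples
$$\big(\omega_w(a\cdot\mathrm{sk})+e,\ a\big), \tag{2}$$
with a common key and independent uniform $a\in P_{2w+1}$ and $e\sim\psi$, are computationally indistinguishable from uniform. □

Up to a shift of exponents, this is MP-LWE [10] with $2w+1$ mask coefficients and $2w-1$ output coefficients.

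Its hardness follows from [10, Theorem 3.6]. Let $f\in\mathbb Z[X]$ be monic, of degree between $2w-1$ and $2w+1$, with $f(0)$ coprime to $q$. Suppose that its expansion factor, the maximum of $\|g\bmod f\|/\|g\|$ over nonzero $g$ of degree at most $2\deg f-2$, is less than $S$. Then decision Polynomial-LWE in $\mathbb Z_q[X]/\langle f\rangle$ with Gaussian errors reduces to MP-LWE with Gaussian errors $(2w-1)S$ times wider. We take $\psi$ to be this Gaussian, rounded and with a negligible tail removed.

The scheme below does not depend on $f$, so a single hard $f$ suffices. With $S$ polynomial in $w$, the admissible polynomials include $X^{2w}+1$ and exponentially many others [10].

### B. Cryptosystem without a ring

A ciphertext under $\mathrm{sk}$ is a pair $\mathbf c=(b,a)$ of polynomials, and its *phase* is $\varphi(\mathbf c):=b-a\cdot\mathrm{sk}$. It is *standard* of window $w$ if $\mathbf c\in P_w\times P_{3w}$.

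- (`Setup`) Choose $w$, $q$, a power of two $\nu\ge2$, and $d$ with $\nu^{d-1}<q\le\nu^d$.
- (`Long encryption`) For any polynomial $h$, let $\mathsf{LEnc}(h):=(\omega_w(a\cdot\mathrm{sk}+h)+e,\ a)$, with fresh $a$ and $e$ as in (2).
- (`Encryption`) For $\mathrm m\in P_w$, obtain $\mathsf{Enc}(\mathrm m)$ from $\mathsf{LEnc}(\mathrm m)$ by applying $\pi_w$ to the first component.
- (`Decryption`) $\mathsf{Dec}(\mathbf c):=\pi_w(\varphi(\mathbf c))$.
- (`Addition`) The operation $\oplus$ adds ciphertexts componentwise.

Decryption is $\mathbb Z_q$-linear, and $\|\mathsf{Dec}(\mathsf{Enc}(\mathrm m))-\mathrm m\|\le\sigma$. The coefficients of the phase outside the window are non-effective, and nothing is assumed about them.

The external product takes a ciphertext under $\mathrm{sk}$, which may be any polynomial, to a ciphertext under a key $\mathrm{sk}'$ of window $w$. It has a *stretch* $\kappa\in\{1,2\}$, and accepts pairs with $b(X^\kappa)\in P_{\rho_bw}$ and $a(X^\kappa)\in P_{\rho_aw}$. By default $(\rho_b,\rho_a)=(\kappa,3\kappa)$, which fits standard ciphertexts.

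- (`Multiplier encryption`) For any polynomial $M$, let $\mathsf{Enc}'_\kappa(M)$ consist of the following long encryptions under $\mathrm{sk}'$, for $0\le i<d$:
$$\begin{aligned}\mathbf k^b_{j,i}&:=\mathsf{LEnc}(\nu^iX^{jw}M),&&0\le j<\rho_b,\\ \mathbf k^a_{j,i}&:=\mathsf{LEnc}(-\nu^iX^{jw}M\cdot\mathrm{sk}(X^\kappa)),&&0\le j<\rho_a.\end{aligned}$$
We abbreviate $\mathsf{Enc}'_1$ as $\mathsf{Enc}'$.
- (`Decomposition`) Write $b(X^\kappa)=\sum_{j,i}\nu^iX^{jw}b_{j,i}$ and $a(X^\kappa)=\sum_{j,i}\nu^iX^{jw}a_{j,i}$, where the digits $b_{j,i},a_{j,i}\in P_w$ have norm at most $\nu/2$.
- (`External product`) To obtain $\mathsf{Enc}'_\kappa(M)\boxdot\mathbf c$, compute $\sum b_{j,i}\mathbf k^b_{j,i}+\sum a_{j,i}\mathbf k^a_{j,i}$ and apply $\pi_w$ to the first component.

The decomposition acts on the degree as well as on the magnitude. This is what stops ciphertexts from growing.

**Proposition 1.** The ciphertext $\mathsf{Enc}'_\kappa(M)\boxdot\mathbf c$ is standard, and
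$$\mathsf{Dec}(\mathsf{Enc}'_\kappa(M)\boxdot\mathbf c)=\pi_w\big(M\cdot\varphi(\mathbf c)(X^\kappa)\big)+\Delta \tag{3}$$
with $\|\Delta\|\le(\rho_b+\rho_a)dw\sigma\nu/2$. In the default case this bound is $\kappa\sigma_{\mathsf{Mult}}$, where $\sigma_{\mathsf{Mult}}:=2dw\sigma\nu$. □

*Proof:* The second component is a sum of products of elements of $P_w$ and $P_{2w+1}$, so it lies in $P_{3w}$. Let $c$ be a digit, and let $(\beta,\alpha)=\mathsf{LEnc}(h)$ be the entry it multiplies, with error $e$. By (1),
$$\pi_w(c\beta-c\alpha\cdot\mathrm{sk}')=\pi_w(ch)+\pi_w(ce),\qquad\|ce\|\le w\sigma\nu/2.$$
There are $(\rho_b+\rho_a)d$ digits, and the terms $ch$ sum to $M\cdot(b(X^\kappa)-a(X^\kappa)\mathrm{sk}(X^\kappa))$. ■

For a constant $M\in\mathbb Z_q$ and $\kappa=1$, the right-hand side of (3) is $M\cdot\mathsf{Dec}(\mathbf c)+\Delta$.

For bounded $\rho_b$ and $\rho_a$, the product consists of $\mathcal O(d)$ multiplications of polynomials of length $\mathcal O(w)$. It takes $\mathcal O(dw\log w)$ operations in $\mathbb Z_q$ if $q$ supports a number-theoretic transform of the required length, and quasi-linear time for any $q$.

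**Proposition 2.** Assume $\mathrm{MP}(w,q)$ for the windows and moduli that occur. Each of the following polynomial-size collections is computationally indistinguishable from uniform.

1. Under one key $\mathrm{sk}'=\mathrm{sk}$, ciphertexts $\mathsf{Enc}(\mathrm m)$ and default multipliers $\mathsf{Enc}'(M)$, for adaptively chosen $\mathrm m\in P_w$ and constants $M\in\mathbb Z_q$.
2. Under independent keys $\mathrm{sk}_0,\dots,\mathrm{sk}_T$, encryptions and long encryptions in which each plaintext under $\mathrm{sk}_j$ is an efficiently computable function of $\mathrm{sk}_0,\dots,\mathrm{sk}_{j-1}$ and the adversary's choices.

Both claims remain true if all errors are multiplied by an integer coprime to the moduli. □

*Proof:* See Appendix A. ■

**Remark 1.** Let $w=N/2$. A standard ciphertext then has $2N$ coefficients and $\sigma_{\mathsf{Mult}}=dN\sigma\nu$, both exactly as in [5]. A multiplier has $8dN$ coefficients instead of $4dN$. Relying on the reduction of [10] enlarges $\sigma$ by a polynomial factor, which adds $\mathcal O(\log N)$ bits to the modulus. □

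### C. Problem formulation

As in [5], consider a plant and a controller
$$\begin{aligned}x_p(t+1)&=Ax_p(t)+Bu(t),&y(t)&=Cx_p(t),\\ x(t+1)&=Fx(t)+Gy(t),&u(t)&=Hx(t),\end{aligned}\tag{4}$$
with $F\in\mathbb Z^{n\times n}$, $G\in\mathbb Q^{n\times p}$, $H\in\mathbb Q^{m\times n}$, and $x(0)=x^{\mathsf{ini}}\in\mathbb Q^n$. The closed-loop matrix $\bar A$ is assumed Schur stable, so that $\|\bar A^t\|\le\mu\lambda^t$ for some $\mu\ge1$ and $0<\lambda<1$. Let $u^{\mathsf{nom}}(t)$ denote the input generated by (4), and let $\chi:=\max\{\|x_p(0)\|,\|x^{\mathsf{ini}}\|\}$.

We seek an encrypted controller with three properties.

- Its security rests on MP-LWE, and each multiplication takes quasi-linear time.
- Its state is never decrypted, reset, or bootstrapped.
- For a given $\epsilon>0$, the input that it generates satisfies
$$\|u(t)-u^{\mathsf{nom}}(t)\|\le\epsilon\quad\text{for all }t\ge0. \tag{5}$$

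## III. Encrypted Controller

### A. Encrypted controller design

Choose $1/\mathsf r,1/\mathsf s,1/\mathsf L\in\mathbb N$ such that $\bar G:=G/\mathsf s$, $\bar H:=H/\mathsf s$, and $x^{\mathsf{ini}}/\mathsf s$ have integer entries. Put $\bar x:=x^{\mathsf{ini}}/(\mathsf{rsL})$ and $\bar y(t):=\lceil y(t)/\mathsf r\rfloor/\mathsf L$.

One key is used throughout. Scalars are regarded as constant polynomials, encryption is entrywise, and $\boxdot$ extends to matrices by the usual sum of products. With $\mathbf F:=\mathsf{Enc}'(F)$, $\mathbf G:=\mathsf{Enc}'(\bar G)$, $\mathbf H:=\mathsf{Enc}'(\bar H)$, and $\mathbf y(t):=\mathsf{Enc}(\bar y(t))$, the controller is
$$\begin{aligned}\mathbf x(t+1)&=(\mathbf F\boxdot\mathbf x(t))\oplus(\mathbf G\boxdot\mathbf y(t)),\quad\mathbf x(0)=\mathsf{Enc}(\bar x),\\ \mathbf u(t)&=\mathbf H\boxdot\mathbf x(t).\end{aligned}\tag{6}$$
The actuator applies $\mathsf{rs^2L}$ times the constant terms of $\mathsf{Dec}(\mathbf u(t))$.

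### B. Performance analysis

The effective coefficients of both controllers in this paper obey
$$\begin{aligned}\xi(t+1)&=F\xi(t)+\bar G\bar y(t)+\Delta^x(t)\bmod q,\\ \upsilon(t)&=\bar H\xi(t)+\Delta^u(t)\bmod q,\\ \xi(0)&=\bar x+\Delta^{\mathsf{ini}}\bmod q,\qquad u(t)=\mathsf{rs^2L}\,\upsilon(t).\end{aligned}\tag{7}$$
The next lemma is the closed-loop argument of [5], in the form needed here.

**Lemma 1.** Suppose that all perturbations in (7) have norm at most $\delta$. Let $\gamma:=\mathsf{rsL}\delta$ and
$$\eta:=\mu\gamma+\mu\,\frac{(1+\|B\|)\gamma+\mathsf r\|G\|/2}{1-\lambda}.$$
Then (5) holds provided that
$$\|H\|\eta+\gamma\le\epsilon,\qquad q>\frac{2(1+\|H\|)(\mu\chi+\eta+\gamma)}{\mathsf{rs^2L}}. \tag{8}$$
□

*Proof:* See Appendix B. ■

**Theorem 1.** If (8) holds with $\delta=(n+p)\sigma_{\mathsf{Mult}}+\|\bar G\|\sigma$, then the controller (6) achieves (5), and its state consists of $n$ standard ciphertexts at all times. Under $\mathrm{MP}(w,q)$, the encryption of its parameters, initial state, and inputs is chosen-plaintext secure. □

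*Proof:* By Proposition 1 and induction, the state remains standard. Let $\xi(t)$ and $\upsilon(t)$ be the constant terms of $\mathsf{Dec}(\mathbf x(t))$ and $\mathsf{Dec}(\mathbf u(t))$. All multipliers are constants, so (3) gives (7) with $\|\Delta^x(t)\|\le\delta$, $\|\Delta^u(t)\|\le n\sigma_{\mathsf{Mult}}$, and $\|\Delta^{\mathsf{ini}}\|\le\sigma$. Lemma 1 gives (5), and the first part of Proposition 2 gives security. ■

The conditions (8) can always be met. Taking $1/\mathsf L=\lceil\delta\rceil$ gives $\gamma\le\mathsf r$, so the first condition holds for small $\mathsf r$, whatever $q$ is. For fixed $w$, $\sigma$, and $\nu$ we have $\delta=\mathcal O(\log q)$, so the second holds for all large $q$.

**Remark 2.** Chosen-plaintext security is the guarantee that Ring-LWE provides for the unpacked controller of [5]. In neither case does it model an adversary who observes decrypted signals, or the dependence of later measurements on earlier errors through the plant. □

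## IV. Encrypted Controller with Packing

The unpacking algorithm of [5] separates coefficients by automorphisms. Here they are separated by the substitution $X\mapsto X^2$, which inserts a zero between any two neighbors. Let $\tau$ be the least power of two with $\tau\ge\max\{n,m,p\}$, and assume $w\ge\tau(\tau+1)$.

### A. Packing and spreading algorithms

Let $h,l\le\tau$. All ciphertexts in this section are under one key.

- (`Packing`) For $v\in\mathbb Z_q^l$, let $\mathsf{Pack}(v):=\sum_jv_jX^j$. The map $\mathsf{Unpack}_l$ returns the coefficients of $X^0,\dots,X^{l-1}$.
- (`Matrix packing`) For $K\in\mathbb Z^{h\times l}$, let $M_K:=\sum_{i,j}K_{ij}X^{i-j\tau-\tau+1}$.
- (`Spreading`) The algorithm $\mathsf{Spread}$ applies $\mathbf c\mapsto\mathsf{Enc}'_2(X)\boxdot\mathbf c$ a total of $\log_2\tau$ times.

We say that $\mathbf c$ *holds $v\in\mathbb Z_q^l$ with error $\delta_0$* if two conditions are met. The coefficient of $\mathsf{Dec}(\mathbf c)$ at $j\tau+\tau-1$ is within $\delta_0$ of $v_j$ modulo $q$ for each $j<l$. Its coefficients at exponents not congruent to $\tau-1$ modulo $\tau$ are at most $\delta_0$ in absolute value.

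**Lemma 2.** Let $\mathbf c$ be standard.

1. $\mathsf{Spread}(\mathbf c)$ holds $\mathsf{Unpack}_l(\mathsf{Dec}(\mathbf c))$ with error $2\sigma_{\mathsf{Mult}}\log_2\tau$.
2. If $\mathbf c$ holds $v$ with error $\delta_0$, then
$$\mathsf{Unpack}_h(\mathsf{Dec}(\mathsf{Enc}'(M_K)\boxdot\mathbf c))=Kv+\Delta\bmod q$$
with $\|\Delta\|\le|K|\delta_0+\sigma_{\mathsf{Mult}}$. □

*Proof:* By (3), one spreading step moves the coefficient at $j$ to $2j+1$, puts zeros at the even exponents, and adds an error of at most $2\sigma_{\mathsf{Mult}}$. It reads only coefficients inside the window. Iteration proves the first claim.

For $i'<h$, the coefficient of $M_K\varphi(\mathbf c)$ at $i'$ is
$$\sum_{i,j}K_{ij}\,\varphi(\mathbf c)_{i'-i+j\tau+\tau-1}.$$
Every index lies in $[0,\tau^2+\tau-2]$, hence inside the window. An index is congruent to $\tau-1$ exactly when $i=i'$. The second claim now follows from (3). ■

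### B. Encrypted controller design

Let $\mathbf F:=\mathsf{Enc}'(M_F)$, $\mathbf G:=\mathsf{Enc}'(M_{\bar G})$, $\mathbf H:=\mathsf{Enc}'(M_{\bar H})$, and $\mathbf x(0):=\mathsf{Enc}(\mathsf{Pack}(\bar x))$. The sensor sends $\mathbf y(t):=\mathsf{Enc}(\sum_j\bar y_j(t)X^{j\tau+\tau-1})$, and the controller computes
$$\begin{aligned}\mathbf z(t)&=\mathsf{Spread}(\mathbf x(t)),\qquad\mathbf u(t)=\mathbf H\boxdot\mathbf z(t),\\ \mathbf x(t+1)&=(\mathbf F\boxdot\mathbf z(t))\oplus(\mathbf G\boxdot\mathbf y(t)).\end{aligned}\tag{9}$$
The actuator applies $u(t)=\mathsf{rs^2L}\cdot\mathsf{Unpack}_m(\mathsf{Dec}(\mathbf u(t)))$.

### C. Performance analysis

**Theorem 2.** Let $w\ge\tau(\tau+1)$. The controller (9) stores four multipliers and performs $3+\log_2\tau$ external products per time step. It achieves (5) if (8) holds with
$$\delta=2\big(1+(|F|+|\bar H|)\log_2\tau\big)\sigma_{\mathsf{Mult}}+|\bar G|\sigma.$$
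□

*Proof:* The counts are read from (9). Let $\xi(t):=\mathsf{Unpack}_n(\mathsf{Dec}(\mathbf x(t)))$ and $\upsilon(t):=\mathsf{Unpack}_m(\mathsf{Dec}(\mathbf u(t)))$. The ciphertext $\mathbf y(t)$ holds $\bar y(t)$ with error $\sigma$. Lemma 2 therefore gives (7) with perturbations at most $\delta$, and Lemma 1 applies. ■

**Remark 3.** Proposition 2 does not cover the four multipliers of (9), which are non-constant and return to the same key. Their security is a circular assumption, as it is for the automorphism keys of [5] and [8].

Table I compares the designs. The count in [8] grows with the number $n_c$ of companion blocks of $F$, whereas ours does not depend on the structure of $F$. A product of stretch two costs twice as much as one of stretch one. □

**Table I.** External products per time step, including those in automorphisms. Here $w=N/2$, and the last row assumes $\tau(\tau+1)\le N/2$.

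| Design | Number | Cost of each | Assumption |
|---|---|---|---|
| [2] | $n^2+np+nm$ | $\mathcal O(dN^2)$ | LWE |
| [5], unpacked | $n^2+np+nm$ | $\mathcal O(dN\log N)$ | Ring-LWE |
| Section III | $n^2+np+nm$ | $\mathcal O(dN\log N)$ | MP-LWE |
| [5], packed | $2n+p+2\tau-2$ | $\mathcal O(dN\log N)$ | circular Ring-LWE |
| [8] | $2+n_c(1+\log_2n)+\lceil\log_2m\rceil$ | $\mathcal O(dN\log N)$ | circular Ring-LWE |
| Section IV | $3+\log_2\tau$ | $\mathcal O(dN\log N)$ | circular MP-LWE |

## V. Ring Arithmetic on Truncated Ciphertexts

Section IV uses about $\sqrt w$ coefficients of a ciphertext. We now use half of the window, and recover the arithmetic of $R_q:=\mathbb Z_q[X]/\langle X^N+1\rangle$ for a power of two $N$. The ring serves only as a message space and plays no part in security.

Throughout, $\nu=2$. We identify $R_q$ with $P_N$ and write $*$ for its product. For a standard ciphertext of window $2N$, let $\mathsf{Dec}_R(\mathbf c):=\pi_N(\varphi(\mathbf c))\in R_q$.

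### A. Shuffling algorithm

To imitate the wrap-around, a message must be placed next to a negated copy of itself. Adding two shifted ciphertexts fails, since the non-effective coefficients of each would cover the message of the other. The two copies can, however, be interleaved, and repeated shuffling turns an interleaving into a concatenation.

**Lemma 3.** Let $W=2^\ell$, and let $U_0,\dots,U_{\ell-1}\in\mathbb Z^{2\times2}$ satisfy $\|U_i\|\le1$. Let $\mathbf c\in P_W\times P_{3W}$ be a ciphertext under any key, and let $v$ be the coefficient vector of $\pi_W(\varphi(\mathbf c))$. Then $\ell$ external products of window $W$, with multipliers independent of $\mathbf c$, give a standard ciphertext whose decryption has coefficient vector
$$(U_{\ell-1}\otimes\cdots\otimes U_0)v+\Delta,\qquad\|\Delta\|\le4\ell dW\sigma\nu.$$
□

*Proof:* For a $2\times2$ matrix $U$, use stretch two and the multiplier $\sum_{r,h\in\{0,1\}}U_{rh}X^{r-hW}$. By (3), the new coefficient vector is
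$$v'_{2j+r}=U_{r0}v_j+U_{r1}v_{W/2+j},\qquad 0\le j<W/2,\quad r\in\{0,1\},$$
up to an error of at most $4dW\sigma\nu$. Only coefficients inside the window are read, and the whole window is filled.

This step applies $U$ to the most significant bit of the index and then moves that bit to the least significant place. After the steps for $U_{\ell-1},\dots,U_0$, in this order, each bit has been acted on once and is back in its place. Earlier errors are not amplified, because $\|U_i\|\le1$. ■

Let $\mathrm m=\mathsf{Dec}_R(\mathbf c)$. We use three instances of Lemma 3, in which all unspecified factors are $I_2$. Each stated decryption holds up to the error of the lemma.

- (`Unroll`) Take $W=2N$ and the leading factor $\left[\begin{smallmatrix}-1&0\\1&0\end{smallmatrix}\right]$. The result decrypts to $(X^N-1)\mathrm m$.
- (`Pad`) Take $W=16N$ and the leading factor $\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$, followed by three factors $\mathrm{diag}(1,0)$. The result decrypts to $X^{8N}\mathrm m$.
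- (`Select`) Take $W=2N$ and $U_r=\mathrm{diag}(1-h,h)$, where $r<\log_2N$ and $h\in\{0,1\}$. Under $\mathsf{Dec}_R$ the result is $\Pi_r^h\mathrm m$, where $\Pi^h_r$ keeps the monomials whose exponent has $r$-th bit equal to $h$.

In $\mathsf{Unroll}$ and $\mathsf{Pad}$, the zero second columns discard every non-effective coefficient of the input.

### B. Ring operations

An integer $\mathsf p\ge1$ is included below to allow exact computation modulo $\mathsf p$. The setting of [5] is $\mathsf p=1$.

**Theorem 3.** Let $\mathsf p<q$ be coprime to $q$, and let $\mathrm{sk}$ and $\mathrm{sk}'$ be keys of window $2N$. There is a bound $\bar\sigma=\sigma(N\log q)^{\mathcal O(1)}$ for which each operation below has an evaluation key and an algorithm, both of bit complexity $N(\log Nq)^{\mathcal O(1)}$. The inputs are arbitrary standard ciphertexts $\mathbf c,\mathbf c'$ under $\mathrm{sk}$, with $\mathrm m=\mathsf{Dec}_R(\mathbf c)$ and $\mathrm m'=\mathsf{Dec}_R(\mathbf c')$. The output is standard under $\mathrm{sk}'$, and its image under $\mathsf{Dec}_R$ is as follows.

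1. *External product* by $M\in R_q$, fixed in the evaluation key: $M*\mathrm m+\mathsf p\Delta$, with $\|\Delta\|\le\bar\sigma$.
2. *Automorphism* for a fixed odd $\theta$: $\mathrm m(X^\theta)+\mathsf p\Delta$ in $R_q$, with $\|\Delta\|\le\bar\sigma$.
3. *Ciphertext product:* $\mathrm m*\mathrm m'+\mathsf p\Delta$, with $\|\Delta\|\le\bar\sigma(1+\|\mathrm m'\|)$.
4. *Modulus switching* to $q'<q$ with $q'\equiv q\pmod{\mathsf p}$, where $\mathrm{sk}'$ is a key modulo $q'$: the residue modulo $q'$ of an integer polynomial $\tilde{\mathrm m}\equiv\mathrm m\pmod{\mathsf p}$ with $\|\tilde{\mathrm m}-(q'/q)\mathrm m\|\le\mathsf p\bar\sigma$.

Each evaluation key consists of long encryptions of window $2N$ or $16N$, with errors multiplied by $\mathsf p$, under $\mathrm{sk}'$ and fresh auxiliary keys. If $\mathrm{sk}'$ is independent of $\mathrm{sk}$, the keys can be ordered from $\mathrm{sk}$ to $\mathrm{sk}'$ so that the second part of Proposition 2 applies. □

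*Proof:* See Appendix C. ■

The first two operations reproduce Propositions 2 and 3 of [5], with a polynomially larger error bound. The last two complete the instruction set of [13], [14], which has the following consequence.

**Corollary 1.** Let $\mathsf p=N^{\mathcal O(1)}$ be a prime with $\mathsf p\equiv1\pmod{2N}$, and let $\sigma=N^{\mathcal O(1)}$. There are $Q=N^{\mathcal O(1)}$ and $J=(\log N)^{\mathcal O(1)}$ with the following property. Assume $\mathrm{MP}(2N,Q^i)$ and $\mathrm{MP}(16N,Q^i)$ for $1\le i\le J+1$.

Then for every $D=N^{\mathcal O(1)}$ there is a chosen-plaintext secure secret-key scheme that evaluates any layered, fan-in two arithmetic circuit over $\mathbb Z_{\mathsf p}$ of depth $D$ and size $T=N^{\mathcal O(1)}$, inputs included, in time
$$(T+DN)(\log N)^{\mathcal O(1)}.$$
A ciphertext carries $N$ values in $N(\log N)^{\mathcal O(1)}$ bits, and the evaluation key has $DN(\log N)^{\mathcal O(1)}$ bits. In particular, the overhead is polylogarithmic when the average width is at least $N$. □

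*Proof:* See Appendix D. ■

## VI. Conclusions

The tolerance for non-effective coefficients observed in [5] makes the ring itself unnecessary. Unlimited recursive multiplication by an encrypted integer matrix is possible under MP-LWE at quasi-linear cost per product. Shuffling restores the remaining ring operations, so that leveled evaluation of wide circuits with polylogarithmic overhead no longer depends on the hardness of a designated ring.

The schemes have not been implemented, and the constructions of Section V are intended as asymptotic results. It remains open whether the circular assumption can be removed from the packed controller (9).

## Appendix

### A. Proof of Proposition 2

Given a sample $(\beta,\alpha)$ of the form (2) and a known $h$, the pair $(\beta+\omega_w(h),\alpha)$ is distributed as $\mathsf{LEnc}(h)$. This simulates $\mathsf{Enc}(\mathrm m)$ and the entries $\mathbf k^b_{j,i}$.

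For the first claim, it remains to simulate $\mathbf k^a_{j,i}$. Since $M$ is constant and $j\le2$, the polynomial $g:=\nu^iMX^{jw}$ lies in $P_{2w+1}$. Thus $a:=\alpha+g$ is uniform in $P_{2w+1}$, and $\beta=\omega_w(a\cdot\mathrm{sk}-g\cdot\mathrm{sk})+e$. Hence $(\beta,a)$ is distributed as $\mathbf k^a_{j,i}$. If the samples are uniform, so are all the simulated ciphertexts, whatever messages are requested.

For the second claim, replace the ciphertexts under $\mathrm{sk}_T,\mathrm{sk}_{T-1},\dots,\mathrm{sk}_0$ by uniform ones, in this order. When $\mathrm{sk}_j$ is reached, no remaining plaintext depends on it. A reduction can therefore sample the earlier keys itself and use its challenge samples for $\mathrm{sk}_j$.

Finally, multiplying a sample by a unit $\mathsf p$ of $\mathbb Z_q$ keeps the mask uniform and replaces $e$ by $\mathsf pe$.

### B. Proof of Lemma 1

Let $z(t):=\mathsf{rsL}\,\xi(t)$. As long as the modulo operations in (7) have had no effect,
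$$z(t+1)=Fz(t)+Gy(t)+e^x(t),\qquad u(t)=Hz(t)+e^u(t),$$
where $\|e^x(t)\|\le\gamma+\mathsf r\|G\|/2$, $\|e^u(t)\|\le\gamma$, and $\|z(0)-x^{\mathsf{ini}}\|\le\gamma$.

The deviation of $(x_p,z)$ from the nominal trajectory has state matrix $\bar A$ and input $(Be^u,e^x)$. Summing the geometric series bounds it by $\eta$. Consequently,
$$\|z(t)\|\le\mu\chi+\eta,\qquad\|u(t)\|\le\|H\|(\mu\chi+\eta)+\gamma.$$

Consider $\xi(0),\upsilon(0),\xi(1),\dots$ in order. If no earlier reduction has had an effect, these bounds apply to the next value before it is reduced. By (8), that value has norm less than $q/2$, so its reduction has no effect either. By induction the bounds hold for all $t$, and $\|u(t)-u^{\mathsf{nom}}(t)\|\le\|H\|\eta+\gamma\le\epsilon$.

### C. Proof of Theorem 3

Each stage below leads to a fresh key, and the last stage leads to $\mathrm{sk}'$. Ciphertexts that are to be added are sent to a common key. Call a polynomial *small* if its norm is $\sigma(N\log q)^{\mathcal O(1)}$.

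In the first three operations, every error term is an integer linear combination of the errors in the evaluation key. Multiplying those errors by $\mathsf p$ multiplies the term by $\mathsf p$, so we treat these operations for $\mathsf p=1$.

We use one identity repeatedly. If $\pi_{2N}(h)=(X^N-1)\mathrm m+e$ and $g\in P_N$, then
$$\pi_N(X^{-N}gh)=g*\mathrm m+e',\qquad\|e'\|\le N\|g\|\|e\|. \tag{10}$$
Indeed, the coefficient at $j\in[0,N)$ is $\sum_{i<N}g_ih_{N+j-i}$, and all these indices of $h$ lie in $[0,2N)$. Apart from the contribution of $e$, it equals $\sum_{i\le j}g_i\mathrm m_{j-i}-\sum_{i>j}g_i\mathrm m_{N+j-i}$.

*1) External product.* Write $M=\sum_{i<d}2^iM_i$, with $M_i\in P_N$ and $\|M_i\|\le1$, and return
$$\sum_i\mathsf{Enc}'(X^{-N}M_i)\boxdot\mathsf{Unroll}(2^i\mathbf c).$$
Multiplying a ciphertext by $2^i$ multiplies its phase exactly. By (3) and (10), the image under $\mathsf{Dec}_R$ is $\sum_iM_i*(2^i\mathrm m)=M*\mathrm m$ plus a small error.

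*2) Automorphism.* For $r<\log_2N$, define the following linear map on $R_q$:
$$T_r\mathrm m:=\Pi_r^0\mathrm m+X^{(\theta-1)2^r}*\Pi_r^1\mathrm m.$$
Both $(\theta-1)2^r$ and $N$ are multiples of $2^{r+1}$. Thus $T_r$ is a signed permutation of the monomials that preserves bits $0,\dots,r$ of the exponent.

Apply the maps $T_r$ in decreasing order of $r$, starting from $X^j$ with $j=\sum_rj_r2^r$. The map $T_r$ still sees the original bit $j_r$, and multiplies by $X^{(\theta-1)2^rj_r}$. The composition therefore sends $X^j$ to $X^{\theta j}$.

Each $T_r$ is evaluated by two calls of $\mathsf{Select}$, two calls of operation 1) with monomial multipliers, and one addition. Signed permutations preserve the norm, so the small errors of the $\log_2N$ rounds only add up.

*3) Ciphertext product.* Let $(b,a):=\mathsf{Unroll}(\mathbf c)$, with key $s$ and phase $h:=b-as$. Then $\pi_{2N}(h)=(X^N-1)\mathrm m+e$ with $e$ small. Decompose
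$$b=\sum_{i<d}2^ib_i,\qquad a=\sum_{i<d}2^ia_i,\qquad s=\sum_{l<d}2^ls_l$$
coefficientwise into polynomials of norm at most one. The exponents of $s$ lie in $(-6N,2N)$, and $a\in P_{6N}$. Hence all $b_i$ and $s_la_i$ have exponents in $(-6N,8N)$.

For $0\le k\le2d-2$, compute $\mathbf c_k:=\mathsf{Pad}(2^k\mathbf c')$, using the same multipliers for every $k$. The phases $\varphi_k$ of these ciphertexts satisfy
$$\pi_{16N}(\varphi_k)=2^kX^{8N}\mathrm m'+e_k \tag{11}$$
with $e_k$ small. Return
$$\Big(\mathsf{Enc}'(X^{-9N})\boxdot\sum_ib_i\mathbf c_i\Big)\oplus\sum_l\Big(\mathsf{Enc}'(-X^{-9N}s_l)\boxdot\sum_ia_i\mathbf c_{i+l}\Big).$$
Here the public polynomials $b_i$ and $a_i$ multiply both components of a ciphertext, without truncation. The resulting components lie in $P_{54N}$, so these products of window $2N$ use $\rho_b=\rho_a=27$. Their multipliers depend on the earlier key $s$, but not on the inputs.

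By (3), the image of the output under $\mathsf{Dec}_R$ is, up to a small error,
$$\pi_N\Big(X^{-9N}\Big(\sum_ib_i\varphi_i-\sum_{i,l}s_la_i\varphi_{i+l}\Big)\Big).$$
This reads each $\varphi_k$ only at exponents $9N+j-j'$ with $0\le j<N$ and $-6N<j'<8N$. All of them lie in $[0,16N)$, so (11) may be substituted.

The errors $e_k$ are multiplied only by $b_i$ and $s_la_i$, and their total contribution is small. The remaining terms sum to $\pi_N(X^{-N}\mathrm m'h)$. By (10), this is $\mathrm m*\mathrm m'$ up to an error of at most $N\|\mathrm m'\|\|e\|$.

*4) Modulus switching.* We adapt [13]. Let $\mathbf c=(b,a)$, and write $\mathrm{sk}\equiv\sum_{l<d}2^ls_l\pmod q$, where each $s_l$ has coefficients in $\{0,1\}$. Put $a_l:=2^la\bmod q$. Over the integers,
$$\pi_N\Big(b-\sum_la_ls_l\Big)=\mathrm m+qI$$
for some integer polynomial $I$.

Let $b'$ and $a_l'$ be the integer polynomials nearest to $(q'/q)b$ and $(q'/q)a_l$ that are congruent modulo $\mathsf p$ to $b$ and $a_l$, respectively. Then
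$$\pi_N\Big(b'-\sum_la'_ls_l\Big)-q'I$$
is congruent to $\mathrm m$ modulo $\mathsf p$, and differs from $(q'/q)\mathrm m$ by at most $\mathsf p(1+6Nd)/2$.

Regard $(b',a_0')$ as a ciphertext modulo $q'$ under $s_0$, and $(0,a_l')$ as one under $s_l$ for $l\ge1$. Send each to $\mathrm{sk}'$ by an external product with multiplier $1$, and add the results. By Proposition 1, this contributes a further $\mathsf p$ times a small polynomial.

Every operation uses $(\log Nq)^{\mathcal O(1)}$ multiplications of polynomials of length $\mathcal O(N)$, and as many long encryptions. Every encrypted plaintext depends only on keys of earlier stages. This proves the claims on complexity and key order.

### D. Proof of Corollary 1

With Theorem 3 available, the argument follows [13], [14]. Write polylog for $(\log N)^{\mathcal O(1)}$, and note that $R_{\mathsf p}\cong\mathbb Z_{\mathsf p}^N$.

We use [14, Theorem 1], with the implementation of slot permutations given there, in the following form. Consider one circuit layer with at most $k=N^{\mathcal O(1)}$ inputs and outputs, stored $N$ to an element of $R_{\mathsf p}$. It can be computed by a network of $\lceil k/N\rceil\cdot$polylog additions, multiplications, and automorphisms of $R_{\mathsf p}$, with public constants. The network has polylog depth and can be constructed in quasi-linear time.

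At a polylog cost, we may assume that wires join consecutive levels and that only the automorphisms $\theta=-1$ and $\theta=5^{2^i}$ occur. There are $\mathcal O(\log N)$ of these.

*Networks of depth $J$.* Fix $\bar\sigma=N^{\mathcal O(1)}$ with $\bar\sigma\ge\sigma$ such that Theorem 3 holds for all $q\le2^N$, and put $E:=2\mathsf p\bar\sigma$. Choose $Q=N^{\mathcal O(1)}$ with $Q\equiv1\pmod{\mathsf p}$ and $Q>4NE$. Give level $i\in\{0,\dots,J\}$ an independent key and the modulus $Q^{J+1-i}$. For polylog $J$ and large $N$, all these moduli are below $2^N$.

We maintain the invariant that $\mathsf{Dec}_R$ of each wire has norm at most $E$ and is congruent modulo $\mathsf p$ to the value of the wire. This holds for fresh encryptions with errors multiplied by $\mathsf p$, and for public constants $(\mathrm m,0)$.

By Theorem 3, a gate produces a polynomial with the correct residue modulo $\mathsf p$ and with norm at most
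$$NE^2+\mathsf p\bar\sigma(1+E)\le2NE^2<Q^2/2.$$
Thus no overflow occurs. Switching to the next modulus and key leaves a norm of at most $2NE^2/Q+\mathsf p\bar\sigma\le E$, which restores the invariant. Each gate takes time $N\cdot$polylog, and each level needs $\mathcal O(\log N)$ evaluation keys.

*Arbitrary depth.* Use an independent chain of $J$ levels for each layer of the circuit, and connect successive chains by bootstrapping [4]. For this, publish the bits of the last key of each chain, packed and encrypted under the first key of the next.

The map from a ciphertext modulo $Q$ and its key to the $N$ plaintext values consists of a polynomial product, reductions modulo $Q$ and $\mathsf p$, and a Fourier transform over $\mathbb Z_{\mathsf p}$. It has a Boolean circuit of size $N\cdot$polylog and polylog depth, independently of $J$. Arithmetize this circuit over $\mathbb Z_{\mathsf p}$, recombine its output bits, and make it layered. By the result quoted above, it becomes a network of polylog size and depth, in which the ciphertext bits are public constants.

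Choose a polylog $J$ that accommodates this network followed by the network of one circuit layer. A layer with at most $k$ inputs and outputs then takes time $(k+N)\cdot$polylog. Summing over the layers gives the stated time, and the $D$ chains give the stated key size. The outputs are single standard ciphertexts modulo $Q$, each carrying $N$ values.

Every published plaintext depends only on earlier keys. Security therefore follows from the second part of Proposition 2.
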